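# A SHORT PROOF OF THE AMBIENTGAN RECOVERY THEOREM

Claude

*Autonomous unpublished manuscript*

## Abstract

AmbientGAN learns a generative model from lossy measurements. Its main guarantee, due to Bora, Price and Dimakis, concerns images whose pixels are independently set to zero: the measurements determine the image distribution, and an optimal generator approximates it from an explicit number of samples. We give a short, self-contained proof of this theorem. The main observation is that the GAN objective supplies its own concentration inequality. The proof needs no formula for the optimal discriminator, no theory of the Jensen–Shannon divergence, no quoted tail bound and no eigenvalues. It avoids two invalid steps in the original argument, and it lowers the sample bound by a factor exponential in the number of pixels.

## 1 Introduction

Clean training data can be much harder to collect than corrupted data. AmbientGAN [Bora et al. (2018)] addresses this by corrupting the output of the generator in the same way as the data, so that the discriminator only compares measurements. A theory for this method must explain why a generator that does well on measurements also produces the right images.

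Bora et al. state three recovery theorems. Two of them assert only that the distribution of measurements determines the distribution of images. The third, their Theorem 5.4, also bounds the number of samples needed, and we regard it as their main theorem. Suppose an image has $n$ pixels with values in a finite set $P$, and each pixel is blocked with probability $p<1$. The theorem says that

$$s=\Omega\left(\frac{|P|^{2n}}{(1-p)^{2n}\epsilon^2}\log\frac{|P|^n}{\delta}\right)\tag{1}$$

measurements suffice for every optimal generator to be within total variation distance $\epsilon$ of the truth, with probability at least $1-\delta$.

**Theoretical results.** We prove this theorem in three short steps.

1. Against the true distribution, the payoff of a fixed discriminator has exponential moment at most one. By Markov's inequality, the true distribution has small loss.
2. Small loss forces the generated measurements to be close to the data in Hellinger distance.
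3. Blocking can be inverted one pixel at a time. Cauchy–Schwarz then carries the bound from measurements back to images.

For completeness, we also prove the two uniqueness theorems in a few lines each. Those arguments are standard, and we claim no novelty for them.

## 2 Related Work

The only earlier argument for (1) that we know is that of [Bora et al. (2018)]. It invokes the characterization of GAN optima in [Goodfellow et al. (2014)], applies a Chernoff bound, and passes between three norms. It then sorts the images to make the transition matrix triangular and reads off its eigenvalues. This establishes uniqueness, but two steps toward the sample bound fail. The argument assumes that a generator can match the empirical measurements exactly, and it uses the smallest eigenvalue where the smallest singular value is needed. Appendix B gives one-pixel counterexamples. We keep their transition matrix and their union bound over measurements, and replace the rest.

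Later work studies related corruptions. [Li et al. (2019)] analyze uniqueness under general masks, treating the measurement distribution as known. For GANs with noisy labels, [Thekumparampil et al. (2018)] transfer total variation bounds through the worst-case norm of the inverse channel. Using that norm in our third step would give a leading factor $|P|^n(1+p)^{2n}/(1-p)^{2n}$. This misses (1) when $(1+p)^2>|P|$, so we use a second moment instead.

The inverse of the blocking channel is well known. It underlies the unbiased estimator for lossy population recovery [Dvir et al. (2012); Moitra & Saks (2013); Polyanskiy et al. (2017)], and its coordinatewise form appears in [Goel et al. (2019)]. Those works design their own estimators, whereas the theorem here concerns minimizers of the GAN objective.

Our other ingredients also have classical origins. The first step is the exponential moment method of [Chernoff (1952)], with the discriminator as the free parameter. The second is a form of the known comparison between Jensen–Shannon divergence and Hellinger distance [Topsøe (2000)], used as in minimum distance estimation [Wolfowitz (1957)]. Controlling linear functionals by Hellinger or $\chi^2$ distance is standard as well [Donoho & Liu (1991); Polyanskiy & Wu (2019)]. Our contribution is the short route through these ideas, each of which we derive in the form needed.

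## 3 Notation and our approach

Following Bora et al., $p_x^r$ and $p_x^g$ denote the real and generated image distributions. We abbreviate the corresponding measurement distributions as $\mu=p_y^r$ and $\nu=p_y^g$. The dataset $y_1,\dots,y_s$ is drawn IID from $\mu$, and $\hat\mu$ is its empirical distribution. Logarithms are natural. Distributions on a finite set are column vectors, and

$$d_{TV}(\mu,\nu)=\tfrac12\|\mu-\nu\|_1,\qquad H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2 .$$

The *loss* of a generator is the empirical vanilla GAN objective under an optimal discriminator, shifted by a constant:

$$L(\nu)=\log 4+\sup_{D}\Big\{\frac1s\sum_{i=1}^s\log D(y_i)+\mathbb E_{Y\sim\nu}\log(1-D(Y))\Big\}.$$

Here $D$ ranges over all functions with values in $(0,1)$. Allowing the values $0$ and $1$ does not change the supremum. On a finite space, each value $D(y)=(1+u)/2$ can be chosen separately, so

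$$L(\nu)=\sum_y j\big(\hat\mu(y),\nu(y)\big),\qquad j(a,b)=\sup_{|u|<1}\big\{a\log(1+u)+b\log(1-u)\big\}.\tag{2}$$

A generator is *optimal* if it minimizes the loss. As in the original analysis, capacity is unrestricted, so the true image distribution is one of the competitors. Hence an optimal generator satisfies

$$L(\nu)\le L(\mu).\tag{3}$$

Our approach is to use only (3), without ever solving for the optimum. The result therefore also holds for any class of generators that can represent $p_x^r$.

## 4 Measurement Models

The three models come from [Bora et al. (2018)]. In each, the randomness of the measurement is independent of the image $x\in\mathbb R^n$.

**Block-Pixels:** every coordinate of $x$ is replaced by $0$ with probability $p$, independently of the others. **Convolve+Noise:** one observes $k*x+\Theta$, for a known kernel $k$ and noise $\Theta\sim p_\theta$. As in the original, the convolution satisfies $\mathcal F(k*x)=\mathcal F(k)\mathcal F(x)$, where $\mathcal F$ is the Fourier transform. **Gaussian-Projection:** one observes the pair $(\Theta,\langle\Theta,x\rangle)$, where $\Theta\sim\mathcal N(0,I_n)$.

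## 5 Theoretical Results

We begin with a lemma about the objective that holds for any finite measurement space. The theorems after it keep their numbers from [Bora et al. (2018)]. Complete proofs are in Appendix A, and the main theorem needs only Sections A.1 and A.4.

**Lemma 5.1.** Let $\mu$ be a distribution on $N$ points, and let $\delta\in(0,1]$. With probability at least $1-\delta$ over the dataset, every distribution $\nu$ with $L(\nu)\le L(\mu)$ satisfies

$$H(\mu,\nu)^2\le\frac{8N}{s}\log\frac{2N}{\delta}.$$

Next come the two uniqueness statements.

**Theorem 5.2.** Under Gaussian-Projection, $p_y^r$ determines $p_x^r$.

**Theorem 5.3.** Under Convolve+Noise, if $\mathcal F(k)$ and $\mathcal F(p_\theta)$ vanish nowhere, then $p_y^r$ determines $p_x^r$.

We state the main theorem with the sharper bound that our proof gives.

**Theorem 5.4.** Let images lie in $P^n$, where $P\subset\mathbb R$ is finite and contains $0$. Under Block-Pixels with $p<1$, the distribution $p_y^r$ determines $p_x^r$. Moreover, let $\epsilon>0$, $\delta\in(0,1]$ and

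$$s\ \ge\ \frac{8|P|^n}{\epsilon^2}\left(\frac{1+3p}{1-p}\right)^{n}\log\frac{2|P|^n}{\delta}.\tag{4}$$

Then, with probability at least $1-\delta$ over the dataset, every optimal generator satisfies $d_{TV}(p_x^g,p_x^r)\le\epsilon$.

This implies the original statement for all parameters. The case $|P|=1$ is trivial, as there is only one image. For $|P|\ge2$,

$$(1+3p)(1-p)\le\tfrac43<|P|\qquad\text{and}\qquad\log\frac{2|P|^n}{\delta}\le2\log\frac{|P|^n}{\delta}.$$

So the right side of (4) is at most

$$16\left(\frac{4}{3|P|}\right)^{n}\cdot\frac{|P|^{2n}}{(1-p)^{2n}\epsilon^2}\log\frac{|P|^n}{\delta},$$

which gives (1) with an exponential factor to spare. As in the original, generated images lie in $P^n$. Section B.2 shows that this restriction can be dropped.

## 6 Conclusion

The AmbientGAN sample bound follows from comparing an optimal generator with the true one and then undoing the blocking pixel by pixel. Only the last step depends on the measurement model. For any other invertible finite channel, the same proof applies once a single second moment has been bounded.

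## References

Ashish Bora, Eric Price, and Alexandros G. Dimakis. AmbientGAN: Generative models from lossy measurements. In *ICLR*, 2018.

Herman Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23(4):493–507, 1952.

Harald Cramér and Herman Wold. Some theorems on distribution functions. *Journal of the London Mathematical Society*, 11(4):290–294, 1936.

David L. Donoho and Richard C. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19(2):633–667, 1991.

Zeev Dvir, Anup Rao, Avi Wigderson, and Amir Yehudayoff. Restriction access. In *ITCS*, pp. 19–33, 2012.

Surbhi Goel, Daniel M. Kane, and Adam R. Klivans. Learning Ising models with independent failures. *arXiv:1902.04728*, 2019.

Ian Goodfellow, Jean Pouget-Abadie, Mehdi Mirza, Bing Xu, David Warde-Farley, Sherjil Ozair, Aaron Courville, and Yoshua Bengio. Generative adversarial nets. In *NIPS*, pp. 2672–2680, 2014.

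Steven Cheng-Xian Li, Bo Jiang, and Benjamin M. Marlin. MisGAN: Learning from incomplete data with generative adversarial networks. In *ICLR*, 2019.

Ankur Moitra and Michael Saks. A polynomial time algorithm for lossy population recovery. In *FOCS*, pp. 110–116, 2013.

Yury Polyanskiy, Ananda Theertha Suresh, and Yihong Wu. Sample complexity of population recovery. *arXiv:1702.05574*, 2017.

Yury Polyanskiy and Yihong Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. *arXiv:1902.05616*, 2019.

Mohammadreza Soltani, Swayambhoo Jain, and Abhinav Sambasivan. Learning generative models of structured signals from their superposition using GANs with application to denoising and demixing. *arXiv:1902.04664*, 2019.

Kiran Koshy Thekumparampil, Ashish Khetan, Zinan Lin, and Sewoong Oh. Robustness of conditional GANs to noisy labels. *arXiv:1811.03205*, 2018.

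Flemming Topsøe. Some inequalities for information divergence and related measures of discrimination. *IEEE Transactions on Information Theory*, 46(4):1602–1609, 2000.

Jacob Wolfowitz. The minimum distance method. *Annals of Mathematical Statistics*, 28(1):75–88, 1957.

## Appendix A

### A.1 Proof of Lemma 5.1

*Proof.* Put $t=\frac1s\log\frac{2N}{\delta}>0$.

**Step 1: the truth has small loss.** Fix $y$, and write $a=\hat\mu(y)$ and $b=\mu(y)$. Then $sa$ is binomial with parameters $s$ and $b$. For each fixed $u\in(-1,1)$,

$$\mathbb E\big[(1+u)^{sa}(1-u)^{sb}\big]=(1+bu)^s(1-u)^{sb}\le e^{sbu}e^{-sbu}=1 .$$

By Markov's inequality, the event

$$E_u=\{a\log(1+u)+b\log(1-u)>t\}$$

has probability at most $e^{-st}$.

For $u>0$, the event $E_u$ says that $a$ exceeds a threshold. These events are therefore nested, and since $a$ takes finitely many values, one of them contains all the others. The same holds for $u<0$, where $E_u$ says that $a$ is below a threshold. Finally, $E_0$ is empty. So $\{j(a,b)>t\}=\bigcup_uE_u$ has probability at most $2e^{-st}=\delta/N$. By (2) and a union bound over $y$, we have $L(\mu)\le Nt$ with probability at least $1-\delta$.

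**Step 2: small loss means small distance.** For any $a,b>0$, take $u=\frac{\sqrt a-\sqrt b}{\sqrt a+\sqrt b}$ in (2). The inequality $\log z\ge1-1/z$ gives

$$j(a,b)\ \ge\ \frac{au}{1+u}-\frac{bu}{1-u}\ =\ \tfrac12\big(\sqrt a-\sqrt b\big)^2 .$$

The same bound holds when $ab=0$, because then $j(a,b)=(a+b)\log2$. Summing over $y$ gives $H(\hat\mu,\nu)^2\le2L(\nu)$ for every $\nu$, including $\nu=\mu$. So whenever $L(\nu)\le L(\mu)\le Nt$,

$$H(\mu,\nu)\le H(\hat\mu,\mu)+H(\hat\mu,\nu)\le2\sqrt{2Nt}.\qquad\square$$

### A.2 Proof of Theorem 5.2

Here and in A.3 we use the classical fact that the characteristic function $\varphi_X(\xi)=\mathbb E\,e^{i\langle\xi,X\rangle}$ of a random vector is continuous and determines its distribution. The following argument is the one behind the theorem of [Cramér & Wold (1936)], which Bora et al. cite.

*Proof.* Let $X\sim p_x^r$. By independence, $\mathbb E[e^{i\langle\Theta,X\rangle}\mid\Theta]=\varphi_X(\Theta)$. The left side is determined by the distribution of the measurement. Since $\Theta$ has a positive density, $\varphi_X$ is determined almost everywhere, and by continuity everywhere. $\square$

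### A.3 Proof of Theorem 5.3

This is the deconvolution argument of Bora et al., written without densities; see also [Soltani et al. (2019)].

*Proof.* Let $K$ be the matrix of $x\mapsto k*x$. Since $\mathcal F(k)$ has no zeros, $K$ is injective, so $K^\top$ is onto. For $Y=KX+\Theta$ we have $\varphi_X(K^\top\xi)=\varphi_Y(\xi)/\varphi_\Theta(\xi)$, where the denominator is nonzero by assumption. This determines $\varphi_X$ everywhere. $\square$

### A.4 Proof of Theorem 5.4

*Proof.* **Step 3: undo the blocking.** Let $e_v$ denote the point mass at $v$. On one pixel, blocking is the linear map with $Be_0=e_0$ and $Be_v=(1-p)e_v+pe_0$ for $v\ne0$. Its inverse is

$$B^{-1}e_0=e_0,\qquad B^{-1}e_v=\frac{e_v-pe_0}{1-p}\quad(v\neq0).$$

Pixels are blocked independently, so $\mu=Ap_x^r$ and $\nu=Ap_x^g$ with $A=B^{\otimes n}$. This matrix is invertible, which proves uniqueness.

The column $A^{-1}e_y=\bigotimes_iB^{-1}e_{y_i}$ has $\ell_1$ norm

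$$w(y)=\left(\frac{1+p}{1-p}\right)^{|y|},$$

where $|y|$ counts the nonzero pixels of $y$. Only unblocked pixels can be nonzero. So, whatever the image, its measurement $Y$ satisfies

$$\mathbb E\,w(Y)^2\le\left(p+(1-p)\Big(\frac{1+p}{1-p}\Big)^2\right)^n=\left(\frac{1+3p}{1-p}\right)^n=:M .$$

In particular, $\|w\sqrt\mu\|_2$ and $\|w\sqrt\nu\|_2$ are at most $\sqrt M$. By the triangle inequality and Cauchy–Schwarz,

$$\begin{aligned}
2\,d_{TV}(p_x^g,p_x^r)&=\|A^{-1}(\nu-\mu)\|_1\\
&\le\sum_y w(y)\Big(\sqrt{\nu(y)}+\sqrt{\mu(y)}\Big)\,\Big|\sqrt{\nu(y)}-\sqrt{\mu(y)}\Big|\\
&\le2\sqrt M\,H(\mu,\nu).
\end{aligned}$$

Every optimal generator satisfies (3), so Lemma 5.1 applies with $N=|P|^n$. With probability at least $1-\delta$, all optimal generators have

$$d_{TV}(p_x^g,p_x^r)^2\le\frac{8MN}{s}\log\frac{2N}{\delta}\le\epsilon^2,$$

where the last inequality is (4). $\square$

## Appendix B

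Nothing in this appendix is needed for the proofs above.

### B.1 Two steps of the original argument

Take $n=1$, $P=\{0,1\}$ and $0<p<1$, so that

$$A=\begin{pmatrix}1&p\\0&1-p\end{pmatrix}.$$

**Exact fit.** Lemma 10.1 of [Bora et al. (2018)] concludes that an optimal generator has $\nu=\hat\mu$. But every generator has $\nu(1)\le1-p$. If the true pixel is always $1$, then $\hat\mu(1)>1-p$ with probability tending to $1/2$, by the central limit theorem. On that event no generator fits the data exactly.

**Eigenvalues.** The original proof uses $\|A^{-1}\|_2\le1/\lambda$, where $\lambda$ is the smallest modulus of an eigenvalue of $A$. Here $\lambda=1-p$, while $\|A^{-1}e_1\|_2=\sqrt{1+p^2}/(1-p)$. Taking tensor powers, the inequality fails on $n$ pixels by a factor of at least $(1+p^2)^{n/2}$.

### B.2 Generators with real outputs

Theorem 5.4 remains true if the generator may output any point of $\mathbb R^n$. To see this, replace every generated pixel value outside $P$ by a single new symbol $\star$.

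This replacement commutes with blocking and leaves the data unchanged. It cannot increase the loss, because it amounts to restricting the discriminator. It also preserves

$$d_{TV}(p_x^g,p_x^r)=\sum_{x\in P^n}\big(p_x^r(x)-p_x^g(\{x\})\big)_+ .$$

Step 1 involves only the true distribution, so it still gives $L(\mu)\le|P|^nt$. Steps 2 and 3 do not depend on the size of the alphabet, so they apply over $P\cup\{\star\}$ and give the same bound.
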